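# Symmetry Can Replace Computation in the Analysis of Shift Invariance and Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance to circular shifts can make a classifier easier to attack. Singla, Ge, Basri and Jacobs showed that an infinitely wide, two-layer convolutional network trained on two antipodal signals classifies its inputs by their DC component alone, while a fully connected network classifies them by their inner product with the training signal. Their proof computes both predictors from closed-form tangent kernels. We prove the same theorem without a formula for either kernel. The predictor is unique, so it shares the symmetry of the data and is odd, and the odd part of a bias-free two-layer ReLU network is linear. The argument also applies to leaky ReLU, softplus, GELU and SiLU. Uniqueness likewise gives a short proof of their companion theorem on the linear margin.

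## 1 Introduction

An *adversarial example* is a slightly altered input on which a classifier changes its answer (Szegedy et al., 2014). Singla et al. (2021) identified shift invariance as one source of such examples. Throughout, shifts are circular.

Their basic example has one training image per class: a bright pixel on a gray field, and its negative. With $d$ pixels, a fully connected (FC) network puts its decision boundary at distance $1$ from these images. A convolutional network with global average pooling puts it at distance $1/\sqrt d$.

Two theorems explain this. The first, treated in Section 3, says that the linear margin between classes closed under shifts is the gap between their DC (constant) components. The second, treated in Section 4, determines the decision boundaries of the two networks at infinite width. We regard the second as the main theorem, and we prove both in full.

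In each case the classifier is the only solution of a problem, so it is fixed by every symmetry of that problem. Shifting shows that the max-margin normal is a constant vector. Negating inputs and labels shows that the kernel predictor is odd, and the identity $\sigma(t)-\sigma(-t)=t$ then removes the ReLU $\sigma$ from the problem.

**Our contribution is a proof of the main theorem directly from the definition of the networks, in which no Gaussian integral is evaluated and no linear system is solved.** Section 5 compares it with the original proof. Complete arguments are in the supplementary material.

## 2 Related Work

The ingredients we use are known, and we indicate their sources here.

### 2.1 Shift Invariance and the Margin

Singla et al. (2021) prove the linear theorem by averaging inner products over shifts. Their proof of the kernel theorem, the only one we know of, rests on the identity $k(\mathbf z,\mathbf x)-k(\mathbf z,-\mathbf x)=2\mathbf z^T\mathbf x$, which they derive from an explicit formula for the FC kernel $k$. Their informal discussion already uses symmetry to anticipate the opposite kernel weights and the direction of the normal. It leaves linearity to that calculation.

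Chen and Zhu (2023) consider finite groups acting orthogonally. They show that linear networks trained on augmented data converge in direction to the max-margin invariant classifier. That symmetric convex problems have symmetric solutions is classical (Boyd and Vandenberghe, 2004, Exercise 4.4). Our proof of the linear theorem is a direct use of this principle, and we claim no new idea there.

### 2.2 The Odd Part of a ReLU Network

Basri et al. (2019) used spherical harmonics to show that bias-free two-layer ReLU networks cannot express nonlinear odd functions. The elementary explanation, that ReLU is a linear function plus an even one, appears in Ghorbani et al. (2021) and Zhang et al. (2025). The latter also show that, from suitable initial weights, these networks train like linear networks on antipodally symmetric data. Martinelli et al. (2024) use the decomposition for other activations, and Holzmüller and Schölpple (2025) relate it to the spectra of neural kernels. We borrow this decomposition.

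### 2.3 Neural Tangent Kernel

Jacot et al. (2018) introduced the neural tangent kernel (NTK), and Arora et al. (2019) and Li et al. (2019) developed its convolutional version (CNTK). The two-layer closed form in Bietti and Mairal (2019) relies on the Gaussian integrals of Cho and Saul (2009). Li et al. (2019) and Gerken and Kessel (2024) use invariances of these kernels to study data augmentation. We use an invariance of the same kind, for maps that exchange the two classes.

## 3 Symmetry and the linear margin

Let $X_1,X_2\subset\mathbb R^d$ be finite, nonempty training sets, and let $S_i$ consist of all shifts of the signals in $X_i$. Write $\mathbf 1_d$ for the all-ones vector, $\bar{\mathbf w}=\mathbf 1_d/\sqrt d$, and $f_{dc}(\mathbf x)=\bar{\mathbf w}^T\mathbf x$ for the DC component. The *margin* of a unit vector $\mathbf w$ is

$$\gamma(\mathbf w)=\min_{\mathbf x_1\in S_1,\ \mathbf x_2\in S_2}\mathbf w^T(\mathbf x_2-\mathbf x_1).$$

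The classes are *linearly separable* if some unit vector has positive margin. The margins of $\bar{\mathbf w}$ and $-\bar{\mathbf w}$ are, respectively,

$$\Delta_+=\min_{S_2}f_{dc}-\max_{S_1}f_{dc},\qquad \Delta_-=\min_{S_1}f_{dc}-\max_{S_2}f_{dc}.$$

At most one of these two numbers is positive.

**Theorem 1** (Singla et al., 2021). *The sets $S_1$ and $S_2$ are linearly separable exactly when $\Delta_+>0$ or $\Delta_->0$. In that case the positive one is the maximum margin, and the max-margin hyperplane is orthogonal to $\bar{\mathbf w}$.*

The proof is in Section 7. The idea is that shifting the best normal produces an equally good one. There is only one best normal, so it equals its own shift and is constant.

For the one-pixel images, let $\mathbf e_1$ be the first standard basis vector. Since $f_{dc}(\pm\mathbf e_1)=\pm1/\sqrt d$, we recover the following.

**Corollary 1.** *If $X_1=\{\mathbf e_1\}$ and $X_2=\{-\mathbf e_1\}$, adding all shifts reduces the maximum margin from $2$ to $2/\sqrt d$.*

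## 4 Symmetry and adversarial attacks: NTK vs. CNTK

Let $k$ be the NTK of the bias-free, two-layer FC ReLU network. Let $K$ be the NTK of the bias-free, two-layer convolutional ReLU network with global average pooling (CNTK-GAP). For $\kappa\in\{k,K\}$, write $H_\kappa$ for the Gram matrix of the training points and $g_\kappa$ for the minimum norm interpolant. Section 8 contains the definitions and the proof.

**Theorem 2** (Singla et al., 2021). *Let the training set consist of a nonzero $\mathbf x\in\mathbb R^d$ with label $1$ and $-\mathbf x$ with label $-1$.*

1. *For all $\mathbf z\in\mathbb R^d$, $g_k(\mathbf z)=\mathbf z^T\mathbf x/\mathbf x^T\mathbf x$. In particular, $g_k(\mathbf z)\ge0$ iff $\mathbf z^T\mathbf x\ge0$.*
2. *If $H_K$ is invertible, then $\mathbf x^T\mathbf 1_d\ne0$ and $g_K(\mathbf z)=\mathbf z^T\mathbf 1_d/\mathbf x^T\mathbf 1_d$ for all $\mathbf z\in\mathbb R^d$. In particular, $\{g_K\ge0\}$ is one of the half-spaces $\{\mathbf z^T\mathbf 1_d\ge0\}$ and $\{\mathbf z^T\mathbf 1_d\le0\}$.*

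To see why this holds, negate both the inputs and the labels. The learning problem is unchanged, so its solution is odd. An odd predictor sees only the odd part of the network, which is a linear network. In a linear convolutional network, average pooling retains only the DC component of the input, and this gives part 2. For the FC network, reflection in $\mathbf x^\perp$ is a second symmetry that exchanges the classes, so the predictor vanishes on that mirror. This gives part 1.

The distances quoted in the introduction are the case $\mathbf x=\mathbf e_1$ of the following immediate consequence.

**Corollary 2.** *In the setting of Theorem 2, each training point lies at distance $\|\mathbf x\|$ from the decision boundary of $g_k$, and at distance $|f_{dc}(\mathbf x)|$ from that of $g_K$.*

## 5 Comparison of the proofs

The original proofs are elementary once the kernel formulas are granted. The table shows what takes the place of each step.

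| Theorem | Singla et al. (2021) | Here |
|---|---|---|
| 1 | An averaging identity, then separate inequalities for separability and optimality | The unique optimum equals its shift |
| 2 | The arccosine formula for $k$, imported from earlier work | Not needed |
| 2 | Solving the FC Gram system, and an eigenvector lemma for the CNTK system | One uniqueness argument for both networks |
| 2 | Evaluating $k$ at supplementary angles | $\sigma(t)-\sigma(-t)=t$, and a reflection |
| 2 | A double sum over pairs of patches, factored with patch matrices | The patches of one signal sum to a constant vector |
| 2 | Tracking the leading coefficient and its sign | $g(\mathbf x)=1$ |

Because no kernel formula is used, the proof also covers activations for which the arccosine formula does not hold.

**Note 1.** Apart from checking that $H_k$ is invertible, Section 8 uses only two properties of ReLU. The parameter gradients exist almost surely and are square integrable, and $\sigma(t)-\sigma(-t)$ is a constant multiple of $t$. Leaky ReLU, softplus, GELU and SiLU have both properties. Each formula in Theorem 2 therefore holds for these activations whenever the corresponding Gram matrix is invertible.

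## 6 Conclusion

Both theorems follow by applying the symmetries of a learning problem to its unique solution. For linear classifiers, this makes the normal constant. For two-layer tangent kernels on an antipodal pair, it makes the predictor odd and hence linear. Average pooling then leaves only the DC component, which accounts for the distance $1/\sqrt d$ in the one-pixel example.

---

# Supplementary Material

## 7 Proof of Theorem 1

*Proof.* Consider the closed convex set

$$C=\{\mathbf w\in\mathbb R^d:\ \mathbf w^T(\mathbf x_2-\mathbf x_1)\ge1\ \text{ for all }\mathbf x_1\in S_1,\ \mathbf x_2\in S_2\},$$

which does not contain $0$. The ray through a unit vector $\mathbf w$ meets $C$ iff $\gamma(\mathbf w)>0$, and then it first does so at distance $1/\gamma(\mathbf w)$ from the origin.

Suppose the classes are separable. Then $C$ is nonempty and has exactly one shortest point. One exists because $C$ is closed, and the midpoint of two would be shorter than either. Its direction is the unique unit vector of maximum margin.

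A shift preserves lengths and permutes the constraints defining $C$, so it fixes this point, which is therefore a constant vector. Hence the max-margin normal is $\bar{\mathbf w}$ or $-\bar{\mathbf w}$, and its margin, $\Delta_+$ or $\Delta_-$ respectively, is positive.

Conversely, if $\Delta_+$ or $\Delta_-$ is positive, then $\bar{\mathbf w}$ or $-\bar{\mathbf w}$ separates the classes. ∎

## 8 Proof of Theorem 2

We first define the networks and kernels. Let $\sigma(t)=\max(t,0)$ act entrywise. Let $\bar{\mathbf z}_i=(z_i,\dots,z_{i+q-1})^T$ be the $i$th patch of $\mathbf z\in\mathbb R^d$, with indices taken modulo $d$. The networks are

$$f_{\mathrm{FC}}(\mathbf z)=\mathbf v^T\sigma(W\mathbf z),\qquad f_{\mathrm{Conv}}(\mathbf z)=\frac1d\sum_{i=1}^d\mathbf v^T\sigma(W\bar{\mathbf z}_i).$$

Here $\mathbf v\in\mathbb R^m$, the matrix $W$ is $m\times d$ or $m\times q$ respectively, and all parameters are independent standard normals. Let $\nabla$ denote the gradient in $(W,\mathbf v)$. For each fixed input it exists almost surely and is square integrable. The tangent kernel of a network $f$ is

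$$\kappa(\mathbf z,\mathbf u)=\frac2m\,\mathbb E\big[\nabla f(\mathbf z)^T\nabla f(\mathbf u)\big].\tag{1}$$

The inner product is a sum of $m$ i.i.d. terms, so (1) does not depend on $m$ and equals the infinite-width limit. Taking $f=f_{\mathrm{FC}}$ and $f=f_{\mathrm{Conv}}$ gives the kernels $k$ and $K$, normalized as in Singla et al. (2021).

The matrix $H_\kappa$ is the $2\times2$ matrix of values of $\kappa$ on $\{\mathbf x,-\mathbf x\}$. The interpolant $g_\kappa$ is the function of least norm in the reproducing kernel Hilbert space of $\kappa$ with $g_\kappa(\pm\mathbf x)=\pm1$.

*Proof.* We treat the two networks together.

**Uniqueness.** The matrix $H_K$ is invertible by hypothesis. The matrix $H_k$ is diagonal with positive entries, since each hidden unit is almost surely active on exactly one of $\pm\mathbf x$, and on each with probability $1/2$. So in both cases exactly one function of the form

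$$g(\mathbf z)=\alpha\,\kappa(\mathbf z,\mathbf x)+\beta\,\kappa(\mathbf z,-\mathbf x)\tag{2}$$

fits the labels. This function is $g_\kappa$: any other interpolant differs from it by a function that vanishes at $\pm\mathbf x$, and such a function is orthogonal to (2) by the reproducing property.

**Symmetry.** Let $U=-I$. For the FC network, we also allow $U$ to be the reflection in $\mathbf x^\perp$. Either map exchanges $\mathbf x$ and $-\mathbf x$.

Applying $U$ to the input has the same effect as replacing $W$ by $-W$ in the first case, and by $WU$ in the second. This is an orthogonal change of parameters, so it preserves both their distribution and inner products of gradients. Thus $\kappa(U\mathbf z,U\mathbf u)=\kappa(\mathbf z,\mathbf u)$, and in particular $\kappa(U\mathbf z,\pm\mathbf x)=\kappa(\mathbf z,\mp\mathbf x)$. Hence $-g(U\mathbf z)$ also has the form (2) and fits the labels. By uniqueness,

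$$g(U\mathbf z)=-g(\mathbf z).\tag{3}$$

**Linearity.** By (1) and (2), $g(\mathbf z)=\mathbb E[\mathbf a^T\nabla f(\mathbf z)]$ for a square integrable random vector $\mathbf a$ that does not depend on $\mathbf z$. Taking $U=-I$ in (3) gives

$$2g(\mathbf z)=g(\mathbf z)-g(-\mathbf z)=\mathbb E\Big[\mathbf a^T\nabla\big(f(\mathbf z)-f(-\mathbf z)\big)\Big].\tag{4}$$

Now $\sigma(t)-\sigma(-t)=t$. Also $\sum_i\bar{\mathbf z}_i=(\mathbf z^T\mathbf 1_d)\mathbf 1_q$, since every entry of $\mathbf z$ occupies each patch position once. Therefore

$$f_{\mathrm{FC}}(\mathbf z)-f_{\mathrm{FC}}(-\mathbf z)=\mathbf v^TW\mathbf z,\qquad f_{\mathrm{Conv}}(\mathbf z)-f_{\mathrm{Conv}}(-\mathbf z)=\frac{\mathbf v^TW\mathbf 1_q}{d}\;\mathbf z^T\mathbf 1_d.$$

Substituting these into (4) proves the two parts.

1. The function $g_k$ is linear. It vanishes on $\mathbf x^\perp$ by (3), because the reflection fixes that hyperplane pointwise. Since $g_k(\mathbf x)=1$, we get $g_k(\mathbf z)=\mathbf z^T\mathbf x/\mathbf x^T\mathbf x$.
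2. The function $g_K$ is a constant multiple of $\mathbf z^T\mathbf 1_d$. Since $g_K(\mathbf x)=1$, we get $\mathbf x^T\mathbf 1_d\ne0$ and $g_K(\mathbf z)=\mathbf z^T\mathbf 1_d/\mathbf x^T\mathbf 1_d$. ∎
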